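# Label-Optimal Safe Reinforcement Learning with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When people decide what is safe, a reinforcement learning (RL) agent may have to learn its constraints from costly yes-or-no answers given between episodes. Bennett, Misra and Kallus showed that a blackbox RL algorithm can be turned into a near-optimal learner that never acts unsafely in this setting. Their method uses $\tilde O(AH^2d_\Pi d_\theta^2d_{\rm VC})$ labels. Here $A$ is the number of actions, $H$ the horizon, $d_\Pi$ the policy-cover dimension, $d_\theta$ the disagreement coefficient, and $d_{\rm VC}$ the VC dimension of the safety class. We reduce this to $\tilde O(AHd_\Pi d_\theta d_{\rm VC})$ labels, using $\tilde O(H^3d_\Pi d_\theta d_{\rm VC}/\epsilon)$ episodes besides those of the blackbox. We prove matching lower bounds for learners that are safe with probability one. A single-loop variant answers a question of those authors and tolerates a blackbox that is $H$ times less accurate. Finally, when all randomized policies are allowed and the blackbox learns rewards from its own trajectories, we remove the policy-cover assumption altogether. The optimal label complexity is then $\tilde\Theta(AHd_\theta d_{\rm VC})$.

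## 1 Introduction

RL agents learn by trying things, which is a problem wherever some trials cause harm. Take a forklift that is learning its routes in a warehouse. A supervisor can review recordings after a shift and say whether a maneuver would have been acceptable. The forklift must never try an unacceptable one, and it should take little of the supervisor's time.

Bennett et al. (2023) formalized this problem and solved it with a meta algorithm, SABRE. To our knowledge their theorem is still the best guarantee for this model. It leaves three questions:

1. How many labels and episodes does safety really cost?
2. Can SABRE's two nested loops be replaced by one, as its authors ask?
3. Must the environment have a small policy cover?

In this paper we address all three. Table 1 summarizes the results.

| | Episodes: safety term | Episodes: blackbox term | Labels |
|---|---|---|---|
| SABRE | $H^4d_\Pi d_\theta^2d_{\rm VC}/\epsilon$ | $Hd_\Pi\, n_{\rm Alg}(\epsilon/H^2)$ | $AH^2d_\Pi d_\theta^2d_{\rm VC}$ |
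| Theorem 1, $L=1$ | $H^3d_\Pi d_\theta d_{\rm VC}/\epsilon$ | $Hd_\Pi\, n_{\rm Alg}(\epsilon/H^2)$ | $AHd_\Pi d_\theta d_{\rm VC}$ |
| Theorem 1, $L=H$ | $H^3d_\Pi d_\theta d_{\rm VC}/\epsilon$ | $Hd_\Pi\, n_{\rm Alg}(\epsilon/H)$ | $AH^2d_\Pi d_\theta d_{\rm VC}$ |
| Lower bound (Theorem 3) | $H^3d_\Pi d_\theta d_{\rm VC}/\epsilon$ | | $AHd_\Pi d_\theta d_{\rm VC}$ |
| Theorem 2, no cover | $H^3d_\theta d_{\rm VC}/\epsilon$ | $Hd_\theta d_{\rm VC}\, n_{\rm Alg}(\epsilon/H^2)$ | $AHd_\theta d_{\rm VC}$ |
| Lower bound (Theorem 3) | $H^3d_\theta d_{\rm VC}/\epsilon$ | | $AHd_\theta d_{\rm VC}$ |

*Table 1: Bounds without constants, logarithms and the confidence parameter. The last two rows concern the class of all randomized policies and a blackbox satisfying Assumption 5.*

**Math Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_Z$ for the indicator of $Z$. The notation $\tilde O$ hides factors polylogarithmic in $A,H,d_\Pi,d_\theta$ and $1/\epsilon$. In Theorem 2, $n_{\rm Alg}$ replaces $d_\Pi$ in this list. Spaces are standard Borel, and we adopt the usual measurability conventions of VC theory.

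## 2 Problem Setup

**Markov Decision Process.** The environment is an episodic MDP with states $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H$, and reward $R:\mathcal S\times\mathcal A\to[0,1]$. As Bennett et al. allow, the state includes the time index. We write $\mathcal S_h$ for the states of step $h$, and $\mathcal S_I=\bigcup_{h\in I}\mathcal S_h$.

Let $\Pi$ be a class of Markov policies. Under a policy $\pi$, the law of $s_h$ is $P_{h,\pi}$ and the expected return is $V(\pi)$. The expected number of visits to a set $Z\subseteq\mathcal S$ is
$$W(\pi;Z)=\sum_{h=1}^HP_{h,\pi}(Z).$$
Finally, $\mathrm{SubOpt}(\hat\pi;\Pi')=\sup_{\pi\in\Pi'}V(\pi)-V(\hat\pi)$.

**Safety Considerations.** An unknown function $f^\star:\mathcal S\times\mathcal A\to\{\pm1\}$ determines the safe actions $K^\star(s)=\{a:f^\star(s,a)=1\}$. The learner is given a class $\mathcal F$ of VC dimension at most $d_{\rm VC}\ge1$, and a fallback policy $\pi_{\rm safe}$ with support $K_0(s)$ at $s$.

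A *mask* $K$ assigns to each state a set of actions $K(s)\supseteq K_0(s)$. It is *safe* if $K(s)\subseteq K^\star(s)$ for all $s$. Let $\Pi_K$ be the set of policies in $\Pi$ that use only actions allowed by $K$, and let $\Pi_{\rm safe}=\Pi_{K^\star}$. Let $\pi^Z$ be the policy that follows $\pi_{\rm safe}$ on $Z$ and $\pi$ elsewhere.

**Assumption 1.** For every reward $R'$ with values in $[0,1]$ and every mask $K$, the blackbox $\mathrm{Alg}(R',\Pi_K,\epsilon,\delta)$ runs at most $n_{\rm Alg}(\epsilon,\delta)$ episodes. It follows and returns only policies in $\Pi_K$. With probability at least $1-\delta$, its output is $\epsilon$-optimal for $R'$ within $\Pi_K$. We take $n_{\rm Alg}$ to be non-increasing in both arguments.

**Assumption 2.** We have $f^\star\in\mathcal F$, and $\pi_{\rm safe}\in\Pi$ takes only safe actions. If $\pi\in\Pi$ and $Z\subseteq\mathcal S$, then $\pi^Z\in\Pi$.

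Bennett et al. use the last condition tacitly, for regions of disagreement, in proving their Lemma 1. We need it only for sets built from such regions and time indices. It holds for the class of all policies and for the class of all deterministic policies.

**Obtaining Safety Feedback.** Between episodes, the learner may request $f^\star(s,a)$ for any state $s$ that it has observed. *Labeling a state* means making this request for all $A$ actions.

**Problem Setup Summary.** A learner is *always safe* if, for every environment under consideration and every $f^\star\in\mathcal F$, with probability one it takes no unsafe action and returns a safe policy. SABRE has this property. We seek an always-safe learner with $\mathrm{SubOpt}(\hat\pi;\Pi_{\rm safe})\le\epsilon$ with probability at least $1-\delta$. Its costs are the number of episodes, $n_{\rm sample}$, and the number of requests, $n_{\rm label}$.

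## 3 Learning Safety with Fewer Labels

Let $\mathcal V(\mathcal D)$ be the set of $f\in\mathcal F$ consistent with a labeled dataset $\mathcal D$. The *region of disagreement* $\mathrm{RD}(\mathcal D)$ is the set of states at which two members of $\mathcal V(\mathcal D)$ differ on some action. Since $f^\star\in\mathcal V(\mathcal D)$,
$$\mathrm{RD}(\mathcal D)=\bigcup_{f\in\mathcal V(\mathcal D)}E_f,\qquad E_f=\{s:f(s,a)\ne f^\star(s,a)\text{ for some }a\}.$$
The dataset defines the mask
$$K_{\mathcal D}(s)=K_0(s)\cup\{a:f(s,a)=1\text{ for all }f\in\mathcal V(\mathcal D)\}.$$
This mask is safe, and it equals $K^\star$ outside $\mathrm{RD}(\mathcal D)$.

The next lemma bounds the cost of falling back. It is the escape argument of Kearns and Singh (2002), which also underlies Lemma 1 of Bennett et al.

**Lemma 1.** The policies $\pi$ and $\pi^Z$ reach $Z$ with the same probability $p$, and $V(\pi)\le V(\pi^Z)+Hp$.

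### 3.1 Where SABRE Loses

SABRE rewards the blackbox for visiting the region of disagreement, and labels what the resulting policy finds. It runs $H$ epochs and freezes the policy class in each. This has three costs. Epoch $h$ is credited only with settling step $h$, although it buys labels at every step. The errors of the epochs add up, so each needs a very accurate blackbox. And each of the roughly $d_\Pi$ policies in an epoch needs its own batch of labels.

### 3.2 The Window-SABRE Algorithm

Our first algorithm keeps SABRE's exploration reward but restricts it to a window of at most $L$ consecutive steps. Within the window, it updates the mask after every batch of labels. For $L=H$ it is a single loop.

**Algorithm 1 (Window-SABRE).** *Parameters:* $L,B,m,k,\alpha,\delta'$.

1. Set $\mathcal D=\emptyset$ and $K=K_0$. Split $[H]$ into $N=\lceil H/L\rceil$ consecutive windows of length at most $L$.
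2. For each window $I$ in order, and for $i=1,\dots,B$:
   - Set $Z=\mathrm{RD}(\mathcal D)\cap\mathcal S_I$ and $\hat\pi_i=\mathrm{Alg}(\mathbf 1_Z,\Pi_K,\alpha,\delta')$.
   - Run $\hat\pi_i$ for $m$ episodes. For each $h\in I$, label the first $k$ states $s_h$ that lie in $Z$ (all of them if there are fewer), and add the labels to $\mathcal D$.
   - Set $K(s)=K_{\mathcal D}(s)$ for $s\in\mathcal S_I$.
3. Return $\mathrm{Alg}(R,\Pi_K,\epsilon/2,\delta/2)$.

### 3.3 The Probe-SABRE Algorithm

Our second algorithm uses no exploration reward. A blackbox that must discover rewards for itself has to look wherever a reward could be, so we sample from its search.

A *probe* at step $h$ runs $\mathrm{Alg}(0,\Pi_K,\alpha,1/4)$ afresh with zero reward, and then follows the returned policy until $n$ episodes have been played in total. It records the step-$h$ states $s^1,\dots,s^n$ of these episodes.

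**Algorithm 2 (Probe-SABRE).** *Parameters:* $m,k,\alpha$, and a power of two $n$.

1. Set $\mathcal D=\emptyset$ and $K=K_0$.
2. For $h=1,\dots,H$:
   - For each stage $\ell=n,n/2,\dots,1$:
     - Set $Z=\mathrm{RD}(\mathcal D)\cap\mathcal S_h$ and run $m$ probes.
     - For each probe, draw $j$ uniformly from $[\ell]$. Select the $j$th of its entries that lie in $Z$, if there is one.
     - Label the first $k$ selected states (all of them if there are fewer), and add the labels to $\mathcal D$.
   - Set $K(s)=K_{\mathcal D}(s)$ for $s\in\mathcal S_h$.
3. Return $\mathrm{Alg}(R,\Pi_K,\epsilon/2,\delta/2)$.

## 4 Theoretical Analysis

Both algorithms use only safe masks, so they are always safe under Assumptions 1 and 2. To bound their costs we use the two complexity measures of Bennett et al.

**Assumption 3.** For every safe mask $K$, there are $\pi_1,\dots,\pi_{d_\Pi}\in\Pi_K$ such that $W(\pi;Z)\le\sum_jW(\pi_j;Z)$ for all $\pi\in\Pi_K$ and $Z\subseteq\mathcal S$.

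Bennett et al. require a cover of every subset of $\Pi_{\rm safe}$. Their proof takes the cover from within the subset, and needs it only for classes obtained by restricting actions. We keep just this weaker requirement, and our lower bounds refer to it.

The disagreement coefficient of a distribution $P$ on states is
$$\theta(P)=\sup_{r>0}\frac1r\,P\Big(\bigcup\{E_f:f\in\mathcal F,\ P(E_f)\le r\}\Big).$$

**Assumption 4.** There is $d_\theta\ge1$ with $\theta(P_{h,\pi})\le d_\theta$ for all $h\in[H]$ and $\pi\in\Pi_{\rm safe}$.

Throughout, $\epsilon,\delta\in(0,1)$ and $\bar d=d_{\rm VC}+\log(1/\delta)$.

**Theorem 1.** Let Assumptions 1–4 hold and let $L\in[H]$. With the parameters of Appendix B, Algorithm 1 returns $\hat\pi$ with $\mathrm{SubOpt}(\hat\pi;\Pi_{\rm safe})\le\epsilon$ with probability at least $1-\delta$. On every run,
$$n_{\rm sample}=\tilde O\Big(\frac{H^3d_\Pi d_\theta\bar d}{\epsilon}+Hd_\Pi\,n_{\rm Alg}\Big(\frac{L\epsilon}{16H^2},\delta'\Big)\Big),\qquad n_{\rm label}=\tilde O\big(AHL\,d_\Pi d_\theta\bar d\big),$$
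where $\delta/\delta'=\tilde O(HLd_\Pi)$.

Every choice of $L$ improves on SABRE. The label bound depends on $\epsilon$ only through $\log(1/\epsilon)\log\log(1/\epsilon)$. The step from $d_\theta^2$ to $d_\theta$ comes from the standard analysis of realizable active learning. The savings in $H$ come from the new algorithm and its analysis.

To dispense with Assumption 3, we ask that the blackbox work in the usual unknown-reward model.

**Assumption 5.** When its reward is $\mathbf 1_Z$ for a possibly empty set $Z\subseteq\mathcal S_h$, the behavior of $\mathrm{Alg}$ depends on $Z$ only through the rewards observed in its own episodes.

**Theorem 2.** Let $\Pi$ be the class of all randomized Markov policies, and let Assumptions 1, 2, 4 and 5 hold. With the parameters of Appendix C, Algorithm 2 returns $\hat\pi$ with $\mathrm{SubOpt}(\hat\pi;\Pi_{\rm safe})\le\epsilon$ with probability at least $1-\delta$. On every run,
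$$n_{\rm sample}=\tilde O\Big(Hd_\theta\bar d\Big[\frac{H^2}{\epsilon}+n_{\rm Alg}\Big(\frac{\epsilon}{4H^2},\frac14\Big)\Big]\Big)+n_{\rm Alg}\Big(\frac\epsilon2,\frac\delta2\Big),\qquad n_{\rm label}=\tilde O\big(AHd_\theta\bar d\big).$$

The next theorem applies to every always-safe learner, whether or not it uses a blackbox.

**Theorem 3.** There is a universal constant $c_0>0$ such that the following holds. Fix $\epsilon\in(0,1)$ and integers $A\ge2$, $H\ge8$, $2\le d_\Pi\le2^{H/4}$, $d_\theta\ge2$, $d_{\rm VC}\ge4$ and $n_{\max}\ge1$. For each of the inequalities
$$\text{(a)}\quad\mathbb E\,n_{\rm label}\ge c_0AHd_\Pi d_\theta d_{\rm VC},\qquad\text{(b)}\quad\mathbb E\,n_{\rm sample}\ge c_0H^3d_\Pi d_\theta d_{\rm VC}/\epsilon,$$
there are a family of finite MDPs and a class $\mathcal F$ of VC dimension at most $d_{\rm VC}$ with the following properties when $f^\star\equiv1$.

1. Every member satisfies Assumptions 2–4, with $\Pi$ the deterministic policies. If $d_\Pi=2$, this also holds with $\Pi$ all randomized policies.
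2. Suppose an always-safe learner uses at most $n_{\max}$ episodes and, on every member, returns an $\epsilon$-optimal policy with probability at least $1/2$. Then it satisfies the inequality on some member.

The budget $n_{\max}$ is arbitrary and does not enter the bounds. Thus, up to logarithms, the label bounds of Theorem 1 with $L=1$ and of Theorem 2 are optimal, and so are both safety terms. Theorems 2 and 3 do not conflict, because randomization raises the disagreement coefficient of the hard instances by a factor of order $d_\Pi$.

**Proof Overview.** For Theorem 1, fix a cover of a class that contains every policy the algorithm may use during the current window. We track the mass that this cover gives to the region of disagreement. The cover's policies need not be known to be safe, but by Lemma 1 we can imitate them until their first visit to the region. First visits make up at least a $1/L$ fraction of all visits, so each iteration removes a fraction of order $1/(Ld_\Pi)$ of the mass. The blackbox error is paid once per window rather than once per step.

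For Theorem 2, we show that a probe is likely to meet any set that some allowed policy reaches with non-negligible probability. The entries of a probe are dependent. However, the selection rule produces an exact sample from a mixture of safe policies, conditioned on the region of disagreement. One batch of labels then halves the bound $\ell$ on the number of uncertain entries in a typical probe.

For Theorem 3, we build corridors of locked gates, in which an action must be certified before it can be tried. For (b), opening a corridor also requires a long monotone subsequence among rare random arrivals.

### 4.1 Examples

**Tabular, Block and Low Non-negative Rank MDPs.** Bennett et al. instantiate their theorem for these classes using blackboxes with $n_{\rm Alg}\propto\epsilon^{-2}$. They obtain horizon factors $H^8$, $H^9$ and $H^{10}$. With the same blackbox guarantees, $L=H$ gives $H^6$, $H^7$ and $H^8$. Our proof for $L=H$ does not use the time index (take $\mathcal S_{[H]}=\mathcal S$), so their bounds on $d_\Pi$ apply unchanged.

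**A Sensor Limit.** Suppose $(s,a)$ is safe exactly when a known reading $\phi(s,a)$ is at most an unknown threshold. Then $d_{\rm VC}=1$. The sets $E_f$ form two nested families, so $\theta(P)\le2$ for every $P$. In a tabular MDP with $S$ states, the estimate $d_\Pi\le S$ makes SABRE's guarantee no better than labeling all $SA$ pairs. With a tabular PAC blackbox that learns rewards from data, Theorem 2 needs $\tilde O(AH)$ labels, which is polylogarithmic in $S$.

## 5 Related Work

The closest work is Bennett et al. (2023), to whom the model, the complexity measures and the exploration reward are due. Later work on safe RL with similar feedback studies different guarantees. Wachi et al. (2024) fit a generalized linear model to binary feedback and obtain safety with high probability. Xiong et al. (2023) bound cumulative step-wise violations. Chirra et al. (2024) learn costs from feedback between training rounds, and Plaut et al. (2025) let the agent consult a mentor while acting.

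Our active learning step, Lemma 2, is the known analysis of the algorithm of Cohn et al. (1994); see Hanneke (2014). That a learner which never errs must abstain on the region of disagreement is familiar from selective classification (El-Yaniv and Wiener, 2010). Rittler and Chaudhuri (2023) and Zhang and Zhou (2025) study active learning over $k$ given distributions. The latter obtain the optimal realizable rate $\tilde\Theta(d_\theta(d_{\rm VC}+k))$. In our problem the distributions must be found and labels must be certified, and Theorem 3 shows that the product $d_\Pi d_{\rm VC}$ cannot be replaced by a sum.

Exploring with a zero-reward run is an idea from reward-free RL, where it was analyzed for particular tabular algorithms (Jin et al., 2020; Zhang et al., 2020). We apply it to a blackbox, and add a sampling rule that keeps the label count polylogarithmic in the length of the run. Our lower bound uses a standard combination lock and the first-moment bound for monotone subsequences (Hammersley, 1972).

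## 6 Conclusion

We determined, up to logarithms, the label complexity of always-safe RL with offline binary feedback, and the safety term in its sample complexity. We also showed that one loop suffices, and that no policy cover is needed with randomized policies and an unknown-reward blackbox.

Three questions remain. We have not shown that the blackbox terms are optimal. We do not know whether one algorithm can combine the label bound for $L=1$ with the blackbox accuracy for $L=H$. Finally, our lower bounds do not cover learners that may be unsafe with small probability.

## A Proof of Lemma 1

The policies agree outside $Z$. Couple their trajectories so that they coincide up to and including the first state in $Z$. Both then reach $Z$ on the same event. Their returns are equal off this event and differ by at most $H$ on it. ∎

## B Proof of Theorem 1

We first state two lemmas, which are proved in Appendix D. For $\xi,\delta'\in(0,1)$, put
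$$k(\xi,\delta')=\Big\lceil\frac{8d_\theta}{\xi}\Big(d_{\rm VC}\log_2\frac{2eAd_\theta}{\xi}+\log_2\frac2{\delta'}\Big)\Big\rceil.$$

**Lemma 2.** Let $\theta(P)\le d_\theta$, let $Z=\mathrm{RD}(\mathcal D)$ have $P(Z)>0$, and let $k=k(\xi,\delta')$. Run $m$ independent trials, each of which yields a draw from $P(\cdot\mid Z)$ with probability $\lambda\ge2k/m$ and nothing otherwise. Extend $\mathcal D$ to $\mathcal D'$ by labeling the first $k$ draws and any further states. With probability at least $1-2\delta'$, we have $P(\mathrm{RD}(\mathcal D'))\le\xi P(Z)$.

The parameters of Algorithm 1 are
$$\alpha=\frac{\epsilon}{8NH},\quad B=\Big\lceil4Ld_\Pi\ln\frac{Ld_\Pi}{\alpha}\Big\rceil,\quad\delta'=\frac{\delta}{6NBL},\quad k=k(\tfrac12,\delta'),\quad m=\Big\lceil\frac{2kL}{\alpha}\Big\rceil.$$
For a window $I$, let $Z_i$ be the set $\mathrm{RD}(\mathcal D)\cap\mathcal S_I$ after $i$ iterations, and let $K_i$ be the mask passed to $\mathrm{Alg}$ in iteration $i$. Let $K^+$ be the safe mask that equals the algorithm's mask on earlier windows and $K^\star$ elsewhere.

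**Lemma 3.** Suppose that for every $i\in[B]$,
$$W(\hat\pi_i;Z_{i-1})\ge\sup_{\pi\in\Pi_{K_i}}W(\pi;Z_{i-1})-\alpha,\tag{1}$$
$$W(\hat\pi_i;Z_i)\le\tfrac12W(\hat\pi_i;Z_{i-1})+\tfrac12\alpha.\tag{2}$$
Then every policy in $\Pi_{K^+}$ reaches $Z_B$ with probability at most $4\alpha$.

*Proof of Theorem 1.* Fix an iteration and condition on the past. By Assumption 1, (1) fails with probability at most $\delta'$.

Now condition also on $\hat\pi_i$. Fix $h\in I$ and let $P=P_{h,\hat\pi_i}$, which is supported on $\mathcal S_I$. We claim that with probability at least $1-2\delta'$,
$$P(Z_i)\le\tfrac12P(Z_{i-1})+\frac{\alpha}{2L}.$$
If $P(Z_{i-1})\le\alpha/L$, this follows from $Z_i\subseteq Z_{i-1}$. Otherwise it follows from Lemma 2 with $\lambda=P(Z_{i-1})$. Summing over $h\in I$ gives (2). Hence (1) and (2) hold in all iterations, except with probability $NB(1+2L)\delta'\le\delta/2$.

Assume they all hold. Let $Z^*$ be the union of the sets $Z_B$ over all windows, and let $K$ be the final mask. Then $K=K^\star$ outside $Z^*$. Also $\Pi_K\subseteq\Pi_{K^+}$ for every window, because the mask of a finished window never changes.

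So for any $\pi\in\Pi_{\rm safe}$, the policy $\pi^{Z^*}$ lies in $\Pi_K$. By Lemma 3 and a union bound, it reaches $Z^*$ with probability at most $4N\alpha=\epsilon/(2H)$. Lemma 1 gives $V(\pi)\le V(\pi^{Z^*})+\epsilon/2$. The final call to $\mathrm{Alg}$ loses at most another $\epsilon/2$, except with probability $\delta/2$.

It remains to count. Since $NL\le2H$, we have
$$\alpha\ge\frac{L\epsilon}{16H^2},\qquad NB=O\Big(Hd_\Pi\log\frac{2Hd_\Pi}{\epsilon}\Big),\qquad k=\tilde O(d_\theta\bar d),\qquad m=O\Big(\frac{H^2k}{\epsilon}\Big).$$
The algorithm requests at most $ANBLk$ labels. It plays at most $NB\big(m+n_{\rm Alg}(\alpha,\delta')\big)+n_{\rm Alg}(\epsilon/2,\delta/2)$ episodes. Both bounds follow. ∎

## C Proof of Theorem 2

Let $\alpha=\epsilon/(4H^2)$, and let $n$ be the least power of two with $n\ge n_{\rm Alg}(\alpha,1/4)+2/\alpha$. Each step has $G=1+\log_2n$ stages. Set
$$\xi=\frac1{4G},\qquad\delta'=\frac{\delta}{4HG},\qquad k=k(\xi,\delta'),\qquad m=\lceil2k/\xi\rceil.$$
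Fix a step $h$ and condition on the earlier steps. The mask $K$ stays fixed during this step, so its probes are independent and identically distributed. For $Z\subseteq\mathcal S_h$, let $\chi(Z)$ be the number of entries of a fresh probe that lie in $Z$. Probabilities involving $\chi$ are taken over that probe alone. The next two lemmas are proved in Appendix D.

**Lemma 4.** If $\mathbb P(\chi(Z)\ge1)\le1/2$, then $P_{h,\pi}(Z)\le2\alpha$ for all $\pi\in\Pi_K$.

**Lemma 5.** Let $Z$ and $Z'$ be the set $\mathrm{RD}(\mathcal D)\cap\mathcal S_h$ before and after stage $\ell$. Given the past, with probability at least $1-2\delta'$,
$$\mathbb P(\chi(Z')>\ell/2)\le\mathbb P(\chi(Z)>\ell)+2\xi.$$

*Proof of Theorem 2.* The conclusion of Lemma 5 holds in all $HG$ stages, except with probability $\delta/2$. Assume it does. Let $Z^{(h)}$ be the set $\mathrm{RD}(\mathcal D)\cap\mathcal S_h$ at the end of step $h$. A probe has only $n$ entries, so chaining the $G$ stages gives
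$$\mathbb P\big(\chi(Z^{(h)})>1/2\big)\le2G\xi=1/2.$$
Thus Lemma 4 applies to $Z^{(h)}$.

Let $Z^*=\bigcup_hZ^{(h)}$ and $\pi\in\Pi_{\rm safe}$. The policy $\pi'=\pi^{Z^*}$ obeys the final mask. Switching it to $\pi_{\rm safe}$ from step $h$ onward leaves the law of $s_h$ unchanged, and gives a policy that obeys the mask used during step $h$. Hence $P_{h,\pi'}(Z^{(h)})\le2\alpha$ for every $h$. By Lemma 1,
$$V(\pi)-V(\pi')\le2H^2\alpha=\epsilon/2.$$
The final call loses at most another $\epsilon/2$, except with probability $\delta/2$.

The algorithm requests at most $AHGk$ labels and plays at most $HGmn+n_{\rm Alg}(\epsilon/2,\delta/2)$ episodes. Both $k$ and $m$ are $\tilde O(d_\theta\bar d)$, which gives the stated bounds. ∎

## D Proofs of Additional Lemmas

### D.1 Proof of Lemma 2

By the Chernoff bound, the trials yield fewer than $k$ draws with probability at most $e^{-k/4}\le\delta'$. Otherwise the first $k$ draws are independent with law $P(\cdot\mid Z)$.

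We use the following bound of Blumer et al. (1989). Suppose a family of sets has growth function $\Gamma$, and $k\ge8/r$. Then the probability that $k$ independent points all miss some member of mass greater than $r$ is at most $2\Gamma(2k)2^{-rk/2}$.

Apply this to the sets $E_f$ with $r=\xi/d_\theta$, and write $d=d_{\rm VC}$. The trace of $E_f$ on $2k$ states is determined by the values of $f$ on $2kA$ pairs. Sauer's lemma therefore gives $\Gamma(2k)\le(2ekA/d)^d$. The number $y=rk/d$ is at least $16$, so $\log_2y\le y/4$. Hence
$$\log_2\big(2\Gamma(2k)2^{-rk/2}\big)\le1+d\log_2\frac{2eA}{r}-\frac{rk}4\le\log_2\delta'.$$
Outside these two failure events, every $f\in\mathcal V(\mathcal D')$ has $P(E_f\mid Z)\le r$. Since $E_f\subseteq Z$, this means $P(E_f)\le rP(Z)$. The definition of $\theta(P)$ now gives $P(\mathrm{RD}(\mathcal D'))\le d_\theta rP(Z)=\xi P(Z)$. ∎

### D.2 Proof of Lemma 3

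Let $\pi_1,\dots,\pi_{d_\Pi}$ be the cover of $\Pi_{K^+}$ given by Assumption 3. Define
$$u_i=\sup_{\pi\in\Pi_{K^+}}\mathbb P_\pi(\text{reach }Z_i),\qquad\Phi_i=\sum_jW(\pi_j;Z_i).$$
The sequence $u_i$ is non-increasing. The cover property gives $u_i\le\Phi_i$. An episode visits $Z_i$ at most $L$ times, so $\Phi_i\le Ld_\Pi u_i$.

Take $\pi\in\Pi_{K^+}$, and switch it to $\pi_{\rm safe}$ on $Z_{i-1}$ and on all later windows. The masks $K_i$ and $K^+$ agree on all remaining states, so the new policy lies in $\Pi_{K_i}$. It reaches $Z_{i-1}$ with the same probability as $\pi$, by Lemma 1 and because later windows do not affect this event. So (1) implies $W(\hat\pi_i;Z_{i-1})\ge u_{i-1}-\alpha$.

Since $\hat\pi_i\in\Pi_{K^+}$, we can apply the cover property to the set $Z_{i-1}\setminus Z_i$, as Bennett et al. do for a frozen policy class. With (2), this gives
$$\Phi_{i-1}-\Phi_i\ge W(\hat\pi_i;Z_{i-1})-W(\hat\pi_i;Z_i)\ge\tfrac12(u_{i-1}-2\alpha).$$
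Suppose $u_B>4\alpha$. Then for every $i\in[B]$, the right side is at least $u_{i-1}/4\ge\Phi_{i-1}/(4Ld_\Pi)$. Therefore
$$u_B\le\Phi_B\le Ld_\Pi\,e^{-B/(4Ld_\Pi)}\le\alpha,$$
a contradiction. ∎

### D.3 Proof of Lemma 4

Suppose some $\pi\in\Pi_K$ has $P_{h,\pi}(Z)>2\alpha$. Consider a probe run with reward $\mathbf 1_Z$ instead of zero. With probability at least $3/4$, the blackbox returns a policy that reaches $Z$ with probability more than $\alpha$. That policy is then run at least $2/\alpha$ times. So this probe meets $Z$ with probability at least $\frac34(1-e^{-2})>\frac12$.

By Assumption 5, it can be coupled with the zero-reward probe until the first visit to $Z$. The two probes therefore meet $Z$ with the same probability, which contradicts the hypothesis. ∎

### D.4 Proof of Lemma 5

Let $\pi^i$ be the policy used in episode $i$ of a probe. Let $w_i$ be the indicator that fewer than $\ell$ of $s^1,\dots,s^{i-1}$ lie in $Z$. Let $\nu(E)$ be the probability that a state is selected from the probe and lies in $E$.

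Given the probe, an entry $s^i\in Z$ is selected with probability $w_i/\ell$. Both $w_i$ and $\pi^i$ are determined before episode $i$. Hence, for $E\subseteq Z$,
$$\ell\,\nu(E)=\mathbb E\sum_{i=1}^nw_i\mathbf 1\{s^i\in E\}=\mathbb E\sum_{i=1}^nw_iP_{h,\pi^i}(E).\tag{3}$$
So $\nu$ is proportional to the restriction to $Z$ of
$$Q=\frac{\mathbb E\sum_iw_iP_{h,\pi^i}}{\mathbb E\sum_iw_i},$$
which is the law of $s_h$ under a mixture of safe policies.

A mixture has the same state marginals as the Markov policy that draws each action from its conditional law given the current state (Derman and Strauch, 1966; this follows by induction on the step). That policy is safe outside a null set, on which we set it to $\pi_{\rm safe}$. Since $\Pi$ contains all randomized Markov policies, Assumption 4 gives $\theta(Q)\le d_\theta$.

We claim that $\nu(Z')\le\xi$ with probability at least $1-2\delta'$. If $\nu(Z)\le\xi$, this follows from $Z'\subseteq Z$. Otherwise Lemma 2 applies with $P=Q$ and $\lambda=\nu(Z)$, and gives $\nu(Z')\le\xi\nu(Z)\le\xi$.

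Fix such a $Z'$ and draw a fresh probe. If $\chi(Z)\le\ell$, then $w_i=1$ whenever $s^i\in Z$. So (3) gives
$$\mathbb E\big[\chi(Z')\,\mathbf 1\{\chi(Z)\le\ell\}\big]\le\ell\xi.$$
By Markov's inequality, $\mathbb P(\chi(Z')>\ell/2,\ \chi(Z)\le\ell)\le2\xi$, and the lemma follows. ∎

## E Proof of Theorem 3

### E.1 Construction

Let $C=2^D$ be the largest power of two that is at most $d_\Pi-1$. Put
$$J=2\lfloor H/4\rfloor,\quad q=\lfloor d_\theta/2\rfloor,\quad v=d_{\rm VC}-3,\quad\kappa=q(v+1),\quad p=8\epsilon/H.$$
Then $C\ge d_\Pi/2$, $D\le H/4\le J\le H/2$, $\kappa\ge d_\theta d_{\rm VC}/8$ and $p<1$. Let $U=4Hn_{\max}^2$. Take $X=1$ for part (a) and $X=J/2$ for part (b).

**Dynamics.** The actions are $0,\dots,A-1$, and $\pi_{\rm safe}$ always plays $0$. There are $C$ corridors of $J$ gates each. A state of gate $(c,g)$ carries a *level* $x\in[X]$, a *cell* in $[q]\times[2v]$, and a *serial number* in $[U]$. The cell and serial number are drawn uniformly and independently on every arrival at a gate.

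A member of the family is specified by a *key* $a_{c,g}\in[A-1]$ for each gate and a rewarding corridor $c^\star$. An episode proceeds as follows.

- In the first $D$ steps, the agent chooses a corridor by descending a binary tree. Action $0$ goes left and all other actions go right.
- At step $D+1$, with probability $p$, it is at the first gate of that corridor with a uniform level. Otherwise it is in a sink.
- At a gate, the key leads to the next gate at the same level. Every other action leads to the sink.
- At gate $J$, the key leads to a goal if $c=c^\star$, and to the sink otherwise.

The sink and goal are absorbing, apart from the time index. The goal pays $1$ per step and all other rewards are zero. When all actions are safe, the optimal value is $V^\star=p(H-D-J)\ge2\epsilon$.

**Safety class.** A *patch* is a set of $v$ cells within one of the $q$ rows. A set of cells that meets every patch has at least $v+1$ cells in each row, so at least $\kappa$ in all.

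The class $\mathcal F$ contains the constant $1$. It also contains a function $f_{s,a,Y}$ for each gate state $s$, action $a\ne0$ and patch $Y$. Let $x$ be the level of $s$. This function equals $-1$ exactly on the pairs $(s',a)$ such that $s'$ belongs to the same gate as $s$ and one of the following holds:

- $s'$ has level greater than $x$;
- $s'$ has level $x$ and its cell is in $Y$;
- $s'=s$.

### E.2 Checking the Assumptions

Assumption 2 is immediate.

**VC dimension.** Consider a shattered set of at least two pairs. One function is $-1$ on all of them, so they share a gate and an action. They also share a level, since a function that is $-1$ at some level is $-1$ at every higher level. A non-constant pattern on the set must therefore come from some $f_{s,a,Y}$ with $s$ at this level.

A pattern with exactly one $+1$ shows that the set occupies at most $v+2$ cells. A pattern with exactly one $+1$ in each occupied cell is either constant or forces $Y$ to avoid these cells, so it has at most one $-1$. The set therefore has at most $v+3=d_{\rm VC}$ elements.

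**Disagreement coefficient.** A deterministic policy enters only one corridor, as does every policy when $C=1$. So $P=P_{h,\pi}$ gives mass to at most one gate, and functions attached to other gates contribute only null sets. Let $T_x$ be the set of states of that gate with level at least $x$. For a state $s$ of that gate with level $x$, the function $f=f_{s,a,Y}$ satisfies
$$E_f\subseteq T_x,\qquad P(E_f)\ge P(T_x)/(2q),$$
because cells are uniform given the level. The sets $T_x$ are nested, so $\theta(P)\le2q\le d_\theta$.

**Policy cover.** Fix a mask. For each corridor that it allows the agent to choose, take the policy that goes there and plays the key wherever allowed, and $0$ otherwise. Add $\pi_{\rm safe}$. The probability of each tree, gate or goal state is maximized by one of the corridor policies. The probability of each sink state is maximized by $\pi_{\rm safe}$. This is a cover of size at most $C+1\le d_\Pi$.

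### E.3 Many Corridors Must Be Opened

Let $f^\star\equiv1$, and draw the keys and $c^\star$ uniformly and independently. It suffices to bound expectations under this prior.

Say that an action $a\ne0$ is *cleared at level $x$* at a gate if its label has been requested either at a state of that gate with level greater than $x$, or at $\kappa$ distinct states of that gate with level $x$. It is *cleared* if it is cleared at some level. A gate is *open* if its key is cleared, and a corridor is open if all its gates are.

**Claim.** Almost surely, the learner uses $a\ne0$ at a gate state $s$ not observed in an earlier episode only if $a$ is cleared at the level of $s$. The same holds for its output policy.

To prove this, couple the run with the run in which the true function is $f_{s,a,Y}$. They coincide until a label rules out $f_{s,a,Y}$. The learner is always safe, so almost surely it does not use $(s,a)$ before then. Since $\mathcal F$ is finite, this holds for all $s,a,Y$ simultaneously. The state $s$ itself is unlabeled. Ruling out $f_{s,a,Y}$ for every $Y$ thus requires a label at a higher level, or labels at the same level whose cells meet every patch. This proves the claim.

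Stop the run as soon as a gate state from an earlier episode recurs. This happens with probability at most $Jn_{\max}^2/U\le1/4$, and stopping only lowers the costs. From now on we consider the stopped run.

Suppose the learner finishes without opening $c^\star$. Then at some gate of $c^\star$, its output uses the key on at most $n_{\max}$ states. Serial numbers are drawn afresh, so its value is at most $V^\star n_{\max}/U<V^\star-\epsilon$. Hence $c^\star$ is opened with probability at least $1/2-1/4=1/4$.

We now use an elementary search bound. Suppose a target is uniform among $t$ candidates and can be investigated only by testing them one at a time. Let $\tau$ be the number of tests made until the target is found or the search ends. Then
$$\mathbb P(\text{found})\le4\,\mathbb E\tau/t.\tag{4}$$
Indeed, each of the first $\lceil t/2\rceil$ tests, if made, succeeds with conditional probability at most $2/t$. These tests contribute at most $2\mathbb E\tau/t$. Markov's inequality bounds $\mathbb P(\tau>t/2)$ by the same amount.

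Regard clearing an action as a test of whether it is the key, and opening a corridor as a test of whether it is $c^\star$. The stopped run depends on the hidden parameters only through these tests. This is because every nonzero action played at a gate has been cleared, and so an episode passes all the gates of a corridor only if it is open. Thus (4) applies to $c^\star$ and to each key. For $c^\star$ it gives
$$\mathbb E[\text{number of open corridors}]\ge C/16.\tag{5}$$

### E.4 Labels

Let $X=1$. By (5), the expected number of open gates is at least $JC/16$. Applying (4) to each key and summing shows that the expected number of cleared gate–action pairs is at least $(A-1)JC/64$. With only one level, each such pair requires $\kappa$ labels of its own. Hence
$$\mathbb E\,n_{\rm label}\ge\kappa(A-1)JC/64,$$
which proves (a).

### E.5 Episodes

Let $X=J/2\ge2$ and $\ell=\kappa X$. For each corridor, draw in advance the outcomes of the successive episodes sent to it. These outcomes are independent. Each equals a given level with probability $p/X$, and the sink with probability $1-p$.

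We show that if a corridor is open, then the levels of its episodes contain a non-increasing subsequence of length $\ell$. The key of gate $J$ is cleared at some level $x_J$. Set $t_J=\infty$ and work backward through $g=J,\dots,1$.

Suppose the key of gate $g$ was cleared at level $x_g$ before episode $t_g$. Then some set $\mathcal T_g$ of earlier episodes reached gate $g$ and consists of either

- one episode of some level $x_{g-1}>x_g$, or
- $\kappa$ episodes of level $x_{g-1}=x_g$.

Let $t_{g-1}=\min\mathcal T_g$. If $g>1$, that episode passed gate $g-1$. By the claim, the key of gate $g-1$ was cleared at level $x_{g-1}$ before episode $t_{g-1}$, so the construction continues.

The sets $\mathcal T_1,\dots,\mathcal T_J$ occur in this order in time, and $x_0\ge x_1\ge\dots\ge x_J$. At most $X-1$ of these $J=2X$ inequalities are strict. So at least $X$ of the sets have size $\kappa$, and they give the required subsequence.

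Let $n_0=\lfloor\ell X/(32ep)\rfloor$. Call a corridor *lucky* if its first $n_0$ outcomes contain such a subsequence. There are $\binom{\ell+X-1}{\ell}\le4^\ell$ non-increasing sequences of length $\ell$ in $[X]$. Hence
$$\mathbb P(\text{lucky})\le\binom{n_0}{\ell}4^\ell\Big(\frac pX\Big)^\ell\le\Big(\frac{4en_0p}{\ell X}\Big)^\ell\le8^{-\ell}\le\frac1{64}.$$
Every open corridor that is not lucky has received more than $n_0$ episodes. By (5),
$$\mathbb E\,n_{\rm sample}\ge\Big(\frac C{16}-\frac C{64}\Big)\frac{\kappa X^2}{32ep}.$$
Since $X\ge H/8$ and $p=8\epsilon/H$, this proves (b). ∎

**Remark.** These families admit blackboxes whose cost does not depend on $q$, $v$ or $U$, so the upper bounds apply to them. Given a mask and a target accuracy $\eta$, try each action $O(H\eta^{-1}\log(2CJ/\delta))$ times at each gate, in order, playing it only where allowed. With probability at least $1-\delta/2$, this finds every key that can be used with probability at least $\eta/(2H)$. Falling back at the other gates loses at most $\eta/2$, and the rest of the model is then known. For a reward $\mathbf 1_Z$ with $Z\subseteq\mathcal S_h$, one of the cover policies of Section E.2 is optimal under the resulting mask. Comparing those policies by rollouts satisfies Assumption 5.
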